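# Demand Multicommodity Flow in Trees: Nearly Optimal Approximation via Repeated Unit Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the demand version of max-weight multicommodity flow in a tree with edge, arc, or vertex capacities. Each commodity routes either its whole demand or nothing. Let $\delta$ be the largest ratio between a demand and a capacity on its path. For $\delta$ below an absolute constant, we give a deterministic LP-relative $1+O(\delta\log(1/\delta))$-approximation algorithm. Earlier guarantees that are independent of the size of the tree had a square-root dependence on the demand-to-capacity ratio. The new dependence is optimal up to the logarithm unless P = NP.

The algorithm comes from a rounding theorem that loses no weight. A constraint with fractional load $\ell$ and largest demand $\rho$ has its load changed by $O(\rho\log(2+\ell/\rho))$. The same holds for every totally unimodular 0-1 system.

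A second algorithm has additive error $O(r_{\max}\log 2H)$, where $r_{\max}$ is the largest demand and each path meets at most $H$ constraints. We do not obtain error $O(r_{\max})$ on all trees; that question remains open.

## 1 Introduction

An instance of max-weight integral multicommodity flow in a tree (WMFT) consists of a capacitated tree and a set $D$ of weighted commodities, each of which uses a fixed path. The capacities may be on the edges, on the two arcs of each edge, or on the vertices. In *demand WMFT*, commodity $d$ also has a demand $r_d>0$, and its flow $y_d$ must be $0$ or $r_d$. The problem contains knapsack, demand matching, and unsplittable flow on paths and trees.

Let $\mu$ be the smallest capacity and $r_{\max}$ the largest demand. For unit demands, Könemann, Parekh and Pritchard [9] showed that constant additive violation suffices to attain the LP value. They also showed that the approximability threshold is $1+\Theta(1/\mu)$.

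For arbitrary demands they obtained only $1+O(\sqrt{r_{\max}/\mu})$, through a reduction of Chekuri, Mydlarz and Shepherd [5]. On stars, violation $O(r_{\max})$ and ratio $1+O(r_{\max}/\mu)$ are known [15, 13], and [9] asks for similar results on general trees. We answer this question up to a logarithmic factor that does not depend on the size of the instance.

**Results.** A *fractional flow* is a vector $y$ with $0\le y\le r$. For a constraint $e$ (an edge, arc, or vertex), let $\ell_e(y)$ be the total flow through $e$, and let $\rho_e$ be the largest demand whose path uses $e$. Logarithms are in base 2 unless marked otherwise, and $\log^+t=\max\{0,\log t\}$, with $\log^+0=0$. Put

$$\varphi(\rho,\ell)=\rho\,\bigl(86+14\log^+(\ell/\rho)\bigr).$$

Let $h=3$ for edge capacities, and $h=7$ for arc or vertex capacities.

**Theorem 1.** *Given a fractional flow $y$ in a tree and weights $w$ of arbitrary sign, one can find in polynomial time a flow $\widehat y$ with every $\widehat y_d\in\{0,r_d\}$, such that $w\cdot\widehat y\ge w\cdot y$ and every constraint $e$ satisfies*

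$$|\ell_e(\widehat y)-\ell_e(y)|\le h\,\varphi(\rho_e,\ell_e(y)).$$

The bound is two-sided, and it involves only the commodities that use $e$. We can therefore compare each demand with the capacities on its own path. Define $\delta=\max_e\rho_e/c_e$, where $c_e$ is the capacity of $e$. We always have $\delta\le r_{\max}/\mu$, and $\delta$ can be small even when $r_{\max}>\mu$.

In *demand WMFT-cover*, the weight is minimized, every load must be at least $c_e$, and $y_d$ may be any nonnegative integer multiple of $r_d$.

**Theorem 2.** *There is an absolute constant $\delta_0>0$ such that, for $\delta\le\delta_0$, demand WMFT and demand WMFT-cover have polynomial-time LP-relative $1+O(\delta\log(1/\delta))$-approximation algorithms. This holds for edge, arc, or vertex capacities.*

For unit demands, it is NP-hard to achieve ratio $1+\epsilon/\mu$, for a fixed $\epsilon>0$ and every $\mu$ [9, Thm. 4]. The hard packing instances become demand instances when each commodity is replaced by $O(\mu)$ unit-demand copies. Hence only the logarithm in Theorem 2 can be improved.

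The logarithm of the load can also be traded for the logarithm of the path length.

**Theorem 3.** *Suppose that every commodity uses at most $H$ constraints. Then the conclusion of Theorem 1 holds, by a different algorithm, with error $72\,r_{\max}\log(4H)$. If $(r_{\max}/\mu)\log(4H)\le 1/144$, both problems of Theorem 2 have LP-relative $1+O((r_{\max}/\mu)\log(4H))$-approximation algorithms.*

Finally, the arc version of Theorem 1 has a consequence for weighted orientations.

**Corollary 4.** *Let $G$ be a loopless multigraph with edge weights in $(0,1]$, and let each vertex order its incident edges arbitrarily. One can orient $G$ in polynomial time so that, among the first $i$ edges of any vertex, the outgoing and incoming weights differ by $O(\log(i+1))$.*

**Related Work.** Sorting demands into geometric classes and solving a unit-demand problem in each class is due to Kolliopoulos and Stein [8], and was refined in [5]. When it is used once, classes of ratio $1+\epsilon$ lose a fraction $\epsilon$ of the flow and incur additive error $O(r_{\max}/\epsilon)$. Balancing the two losses gives the square root. We keep the ratio constant and apply unit rounding repeatedly, without changing any demand.

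Randomized rounding [14] has an error that grows with the square root of the load and with the number of constraints. The method of Beck and Fiala [2] and Karp et al. [7] gives error $O(Hr_{\max})$, which Theorem 3 improves exponentially in $H$ for trees. Controlling a constraint through a nearly identical one is familiar from Bohus's bound for permutations [4].

Recent work improves the integrality gap for unit demands with small capacities [6], and gives bicriteria algorithms for demand matching [12]. When all vertices use a common order, Corollary 4 is the two-choice case of the weighted carpool problem. That problem is related to flow-time scheduling [1] and to conjectures on unsplittable flow [10]; see [3] for these connections.

### 1.1 Formulation

Let $A$ be the 0-1 matrix with a row for each constraint and a column for each commodity, where $A_{ed}=1$ if $d$ uses $e$. Thus $\ell(y)=Ay$. We ignore zero rows, and assume that all data are rational. In the optimization problems, weights are nonnegative and capacities are positive. The two relaxations are

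$$\max\{w\cdot y: Ay\le c,\ 0\le y\le r\}\qquad\text{and}\qquad\min\{w\cdot y: Ay\ge c,\ y\ge 0\}.$$

An approximation is *LP-relative* if its ratio holds against the corresponding relaxation. A commodity is *live* in $y$ if $0<y_d<r_d$. Neither of our algorithms changes a commodity that is no longer live.

### 1.2 Overview of Paper

Section 2 gives the framework and proves Theorems 1 and 2. Section 3 proves Theorem 3, and Section 4 proves Corollary 4. Section 5 discusses the remaining logarithm.

## 2 Framework and Demand WMFT Approximation

The framework needs just one property of the constraint matrix.

**Definition 5.** *For $h\ge1$, a 0-1 matrix $A$ is $h$-roundable if, given $p\in[0,1]^D$ and weights $u$ of arbitrary sign, one can find in polynomial time $z\in\{0,1\}^D$ such that*

- *$z_d=p_d$ whenever $p_d\in\{0,1\}$,*
- *$u\cdot z\ge u\cdot p$, and*
- *$\|A(z-p)\|_\infty\le h$.*

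A totally unimodular 0-1 matrix is 1-roundable, since the polytope $\{z:\lfloor p\rfloor\le z\le\lceil p\rceil,\ \lfloor Ap\rfloor\le Az\le\lceil Ap\rceil\}$ is integral. For trees we use the following lemma, proved in Section 2.2.

**Lemma 6.** *The constraint matrix of WMFT is 3-roundable for edge capacities, and 7-roundable for arc or vertex capacities.*

We prove Theorem 1 for every $h$-roundable matrix. The proof of Theorem 2 then applies to every such matrix with bounded $h$.

Let the *step size* $J_d$ be the largest number of the form $(4/3)^i$, $i\in\mathbb Z$, that is at most $r_d$. Thus

$$\tfrac34r_d<J_d\le r_d.\tag{1}$$

A *class* consists of all commodities with the same step size. A live commodity is *low* if $y_d\le r_d/2$, and *high* otherwise. Its *gap* is $g_d=\min\{y_d,r_d-y_d\}$.

In each round, we replace every gap by $0$ or $J_d$. The first outcome finishes the commodity exactly. The second may leave it live, but keeps its flow in $[0,r_d]$. Within a class, the two outcomes differ by the same amount for all commodities, so choosing between them is a unit-demand problem.

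**Procedure RepeatedUnitRounding**

1. Repeat the following for $R=\lceil\log_{3/2}|D|\rceil$ rounds. Divide the live commodities of each class into a low group and a high group. For each group, with step size $J$:
   - (a) Set $p_d=g_d/J$ in the group, and $p_d=0$ outside it.
   - (b) Obtain $z$ from Definition 5, using $u=w$ for a low group and $u=-w$ for a high group.
   - (c) For each $d$ in a low group, set $y_d=Jz_d$. For each $d$ in a high group, set $y_d=r_d-Jz_d$.
2. For each remaining live commodity, set $y_d=r_d$ if $w_d\ge0$, and $y_d=0$ otherwise. Return $y$.

By (1), every value in step 1(a) satisfies $p_d\le2/3$.

**Property 7.** *The procedure runs in polynomial time and never decreases $w\cdot y$. In one round, a class with step size $J$ changes any load by at most $2hJ$.*

*Proof.* There are $O(|D|\log|D|)$ calls to unit rounding. After the first round, each $y_d$ belongs to $\{0,J_d,r_d-J_d,r_d\}$, so all numbers have polynomial length.

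A low group changes $y$ by $J(z-p)$, and a high group changes it by $-J(z-p)$. In both cases the choice of $u$ makes the change in weight nonnegative, and each load changes by at most $hJ$. A class has two groups. Step 2 does not decrease the weight either. ∎

The same inequality that controls the loads also controls the number of commodities that stay live. Fix a constraint $e$ with initial load $\ell$, and a class with step size $J$. Let $n_t$ be the number of commodities in this class that use $e$ and are live after $t$ rounds.

**Property 8.** *For $1\le t\le R$,*

$$n_t\le6h+\min\bigl\{(2/3)^t|D|,\ (2/3)^{t-1}\ell/J\bigr\}.$$

*Proof.* A commodity stays live only if $z_d=1$. In each group, the number of commodities that use $e$ and have $z_d=1$ is $(Az)_e\le(Ap)_e+h$. Adding over the two groups and using $p_d\le2/3$ gives $n_{t+1}\le\frac23n_t+2h$, or equivalently

$$n_{t+1}-6h\le\tfrac23(n_t-6h).$$

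The first bound follows from $n_0\le|D|$. In the first round we also have $p_d\le y_d/J$, so $n_1\le\ell/J+2h$. This gives the second bound. ∎

*Proof of Theorem 1.* Fix $e$, and write $\rho=\rho_e$ and $\ell$ for its initial load. For a class with step size $J$, let

$$T(J)=1+\bigl\lceil\log^+_{3/2}(\ell/J)\bigr\rceil.$$

During the first $\min\{T(J),R\}$ rounds, this class changes the load of $e$ by at most $2hJ\,T(J)$.

After those rounds, at most $6h+1$ of its commodities through $e$ are live, by Property 8. (If $R=0$, there is only one commodity.) However many rounds remain, the net change of each of them is at most $r_d<4J/3$. The total contribution of the class to the error is therefore at most

$$J\bigl(2h\,T(J)+\tfrac43(6h+1)\bigr).\tag{2}$$

Let $J^{(0)}$ be the largest step size on $e$, so $3\rho/4<J^{(0)}\le\rho$. Every step size on $e$ has the form $J^{(i)}=(3/4)^iJ^{(0)}$ with $i\ge0$. Put $L=\log^+_{3/2}(\ell/\rho)$. Since $\ell/J^{(i)}\le(3/2)^{i+1}\ell/\rho$, we have $T(J^{(i)})\le L+i+3$.

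Now sum (2), using $\sum_i(3/4)^i=4$ and $\sum_i i(3/4)^i=12$. The error is at most

$$2h\rho\,(4L+24)+\tfrac{16}3(6h+1)\rho\le h\rho\,(8L+86).$$

As $8/\log(3/2)<14$, this is at most $h\,\varphi(\rho,\ell)$. Property 7 gives the other assertions. ∎

### 2.1 Packing and Covering

*Proof of Theorem 2.* The function $\varphi$ is nondecreasing in $\ell$. It is also nondecreasing in $\rho$: it is continuous, and its derivative, where defined, is at least $86-14/\ln2>0$.

Put $\epsilon=h\delta\,(86+14\log(1/\delta))$, and choose $\delta_0<1$ small enough that $\epsilon\le1/2$ for all $\delta\le\delta_0$. By monotonicity, for every $b>0$,

$$\rho\le\delta b\ \text{ and }\ \ell\le b\quad\Longrightarrow\quad h\,\varphi(\rho,\ell)\le\epsilon b.\tag{3}$$

For packing, let $y^*$ be an optimal LP solution, and apply Theorem 1 to $(1-\epsilon)y^*$. By (3) with $b=c_e$, the final load of $e$ is at most $(1-\epsilon)c_e+\epsilon c_e=c_e$. The weight is at least $(1-\epsilon)\,w\cdot y^*$.

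For covering, let $y^*$ be an optimal LP solution, and put $y=y^*/(1-\epsilon)$. Write $y=y'+y''$, where $y'_d=r_d\lfloor y_d/r_d\rfloor$. Apply Theorem 1 to $y''$ with weights $-w$, and add $y'$ to the output. The resulting weight is at most $w\cdot y^*/(1-\epsilon)$. We may use (3) with $b=\ell_e(y)$, because $\ell_e(y)\ge c_e$ and $\ell_e(y)\ge\ell_e(y'')$. The final load is thus at least $(1-\epsilon)\ell_e(y)\ge c_e$.

In both cases the ratio is at most $1/(1-\epsilon)\le1+2\epsilon$. ∎

### 2.2 Proof of Lemma 6

We use the counting lemmas of [9, Lemmas 7, 16 and 17]. Their proofs find the sparse constraint among the tight ones, which gives the following form.

**Lemma 9** (Könemann, Parekh, Pritchard)**.** *Let $D'$ be a nonempty set of commodities in a tree, and let $E'$ be a set of constraints. Suppose that the system*

$$\sum_{d\in D'}A_{ed}\,x_d=b_e\qquad(e\in E')$$

*has integral right-hand sides and a unique solution, all of whose coordinates lie in $(0,1)$. Then some constraint of $E'$ is used by at most $h$ commodities of $D'$. Here $h=3$ for edges, and $h=7$ for arcs or vertices.*

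*Proof of Lemma 6.* We run iterated relaxation with two-sided constraints. Start by fixing the integral coordinates of $p$ and declaring all constraints active. In each iteration, find an extreme point that maximizes $u\cdot z$ over $z\in[0,1]^D$, subject to the fixed coordinates and to

$$\lfloor(Ap)_e\rfloor\le(Az)_e\le\lceil(Ap)_e\rceil\qquad\text{for every active }e.$$

Fix all integral coordinates. Then deactivate every constraint used by at most $h$ unfixed commodities.

Suppose that unfixed coordinates remain and none of them is integral. They form the unique solution of the tight active constraints, whose residual right-hand sides are integers. By Lemma 9, a constraint is then deactivated. Thus every iteration makes progress, and the process ends with an integral $z$. The point $p$ is feasible initially, and each later LP admits the preceding optimum. Hence $u\cdot z\ge u\cdot p$.

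When a constraint is deactivated, it contains at most $h$ unfixed variables, all strictly fractional. Its value subsequently changes by less than $h$. Its final value is an integer, so it lies between $\lfloor(Ap)_e\rfloor-h+1$ and $\lceil(Ap)_e\rceil+h-1$. It is therefore within $h$ of $(Ap)_e$. ∎

## 3 Short Paths

Lemma 9 depends on integral right-hand sides, which arbitrary demands do not provide. We replace it by a counting lemma that needs no integrality, at the price of a second possible outcome. Let $N(e)$ be the set of live commodities that use $e$.

**Lemma 10.** *Let $K$ be a nonempty set of constraints, and suppose that at most $|K|$ commodities are live. Then either $|N(e)|\le24$ for some $e\in K$, or $|N(e)\triangle N(e')|\le24$ for two distinct $e,e'\in K$.*

The proof is in Section 3.1.

The algorithm keeps the loads of a set $K$ of constraints at their initial values. Each $e\in K$ represents a *cluster* $C_e$ of constraints. Put $\lambda=\log(4H)$.

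**Procedure MergeAndRelax**

1. Let $K$ contain all constraints, and set $C_e=\{e\}$ for each of them.
2. While a commodity is live, perform the first step that applies.
   - (a) If more than $|K|$ commodities are live, find a nonzero vector $\Delta$ supported on them with $(A\Delta)_e=0$ for all $e\in K$. Choose its sign so that $w\cdot\Delta\ge0$. Move $y$ along $\Delta$ until a commodity ceases to be live.
   - (b) If some $e\in K$ has $|N(e)|\le48\lambda$, remove $e$ from $K$ and discard its cluster.
   - (c) Otherwise, choose distinct $e,e'\in K$ with $|N(e)\triangle N(e')|\le24$, named so that $|C_e|\ge|C_{e'}|$. Add $C_{e'}$ to $C_e$, and remove $e'$ from $K$.

Lemma 10 shows that step (c) is possible whenever it is reached. Every step reduces either $|K|$ or the number of live commodities, and the weight never decreases. The directions in step (a) can be computed by Gaussian elimination on submatrices of $A$. Consequently the procedure runs in polynomial time.

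**Property 11.** *A constraint $f\in C_e$ has changed representative at most $\log|C_e|$ times, and $|N(f)\triangle N(e)|\le24\log|C_e|$.*

*Proof.* Each change of representative at least doubles the size of the cluster of $f$. At that moment, the live sets of the old and new representatives differ in at most 24 commodities. This difference can only shrink later. The triangle inequality completes the proof. ∎

**Property 12.** *Every cluster has fewer than $4H$ constraints.*

*Proof.* This holds initially. Suppose that it holds when step (c) is reached, and take any $e\in K$. Since step (b) does not apply, $|N(e)|>48\lambda$. By Property 11, each $f\in C_e$ misses at most $24\lambda$ members of $N(e)$. Thus $f$ is used by more than half of them.

By averaging, some commodity uses more than $|C_e|/2$ constraints, so $|C_e|<2H$. The union of the two clusters merged in step (c) therefore has size less than $4H$. ∎

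*Proof of Theorem 3.* Let $\operatorname{err}(e)$ be the final load of $e$ minus its initial load. Fix a constraint $f$, and let $f=e_0,e_1,\dots,e_j$ be its successive representatives. By Properties 11 and 12, $j\le\lambda$.

When $e_i$ replaces $e_{i-1}$, both constraints still have their initial loads. From then on, at most 24 commodities can affect one of them without affecting the other. Hence

$$|\operatorname{err}(e_i)-\operatorname{err}(e_{i-1})|\le24\,r_{\max}.$$

The last representative either remains in $K$, and has error zero, or is removed in step (b). In both cases $|\operatorname{err}(e_j)|\le48\lambda r_{\max}$. It follows that $|\operatorname{err}(f)|\le72\lambda r_{\max}$.

For the approximation statement, repeat the scaling of Section 2.1 with $\epsilon=72\lambda r_{\max}/\mu\le1/2$. ∎

### 3.1 Proof of Lemma 10

Root the tree, and let $T_v$ be the set of descendants of $v$, including $v$. Give each live commodity three *tokens*: one at each end of its path, and one at the highest vertex of its path.

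Locate a vertex constraint at its vertex, and an edge or arc constraint at its lower endpoint. In the arc version, retain only the upward arcs of $K$ or only the downward arcs, whichever are more numerous. Mark the locations of the retained constraints. At least $|K|/2$ vertices are marked, and each marked vertex $v$ corresponds to one constraint $e_v$.

The marked vertices form a rooted forest, in which the parent of a vertex is its nearest marked proper ancestor. In a rooted forest, leaves outnumber the vertices with two or more children. So at least $|K|/4$ marked vertices have at most one child. Assign each such vertex $v$ a *region*:

- If $v$ has no child in the forest, its region is $T_v$.
- If its only child in the forest is $u$, its region is $(T_v\setminus T_u)\cup\{u\}$.

Apart from the added vertices $u$, the regions are disjoint, and each vertex is added to at most one region. Every token therefore lies in at most two regions. There are at most $3|K|$ tokens, so some region contains at most $6|K|/(|K|/4)=24$ of them.

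If this region is $T_v$, then every commodity using $e_v$ has an end in it. Hence $|N(e_v)|\le24$.

Otherwise the region is $(T_v\setminus T_u)\cup\{u\}$. Consider a live commodity with no token in it. Each of its ends lies in $T_u\setminus\{u\}$ or outside $T_v$, which leaves three cases.

- If both ends are outside $T_v$, it uses neither $e_u$ nor $e_v$.
- If both ends are in $T_u\setminus\{u\}$, its highest vertex is strictly below $u$, and again it uses neither.
- If it has one end of each kind, it traverses $u$, $v$ and their parent edges in a single direction. It then uses both constraints or neither.

Thus $|N(e_u)\triangle N(e_v)|\le24$. ∎

## 4 Weighted Orientations

*Proof of Corollary 4.* Build a spider with one leg for each vertex $v$ of $G$. The leg has $\deg(v)$ vertices besides the centre, numbered from its outer end.

Give each edge of $G$ an arbitrary reference direction. Suppose that $d=(a,b)$ is the $i$th edge at $a$ and the $j$th edge at $b$. Make it a commodity from vertex $i$ of leg $a$ to vertex $j$ of leg $b$, with demand $r_d$ equal to its weight. Apply the arc version of Theorem 1 to $y=r/2$. Keep the reference direction of $d$ if $\widehat y_d=r_d$, and reverse it otherwise.

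Edge $d$ contributes $2(\widehat y_d-y_d)$ to outgoing minus incoming weight at $a$, and the negative of this amount at $b$. Consider the tree edge leading from vertex $i$ of leg $v$ towards the centre. It is used by exactly the first $i$ edges at $v$. Those with reference tail $v$ use its inward arc, and the others use its outward arc.

The imbalance of this prefix is therefore twice the difference between the errors on the two arcs. Each arc has largest demand at most 1 and fractional load at most $i/2$. So the imbalance is at most $28\,\varphi(1,i/2)=O(\log(i+1))$. ∎

## 5 Closing Remarks

The strongest form of the question in [9] asks for the full LP weight with additive violation $O(r_{\max})$ on every tree. Our results fall short of this by a logarithm of the load or of the path length, and we do not know whether the logarithm is necessary. A constant bound in the two-sided arc version of Theorem 1 would make the bound in Corollary 4 constant. In particular, it would give a constant bound for the two-choice weighted carpool problem.

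The argument of Section 3 cannot give a constant by itself. The conclusion of Lemma 10 also holds for the prefixes of three permutations, whose discrepancy can be logarithmic [11]. Section 2 does use the special integrality properties of paths in a tree, but only within a single round. Can the roundings in different rounds be coordinated so that their errors do not add up?

## References

[1] N. Bansal, L. Rohwedder, and O. Svensson. Flow time scheduling and prefix Beck–Fiala. In *Proc. 54th STOC*, 2022.

[2] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

[3] K. Bérczi, S. Liu, V. Reis, and J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.

[4] G. Bohus. On the discrepancy of 3 permutations. *Random Structures & Algorithms*, 1(2):215–220, 1990.

[5] C. Chekuri, M. Mydlarz, and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Trans. Algorithms*, 3(3):27, 2007.

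[6] E. Harb. Improved integrality gap for multicommodity flow on trees. arXiv:2609.07949, 2026.

[7] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica*, 2:113–129, 1987.

[8] S. G. Kolliopoulos and C. Stein. Approximating disjoint-path problems using packing integer programs. *Math. Program.*, 99(1):63–87, 2004.

[9] J. Könemann, O. Parekh, and D. Pritchard. Multicommodity flow in trees: Packing via covering and iterated relaxation. *Algorithmica*, 68(3):776–804, 2014. Statement numbers refer to the manuscript of February 2011.

[10] S. Morell and M. Skutella. Single source unsplittable flows with arc-wise lower and upper bounds. *Math. Program.*, 192:477–496, 2022.

[11] A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: A counterexample and some consequences. In *Proc. 53rd FOCS*, 2012.

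[12] Y. Pan and M. X. Goemans. Bicriteria approximation algorithms for demand matching. arXiv:2608.04223, 2026.

[13] D. Pritchard and D. Chakrabarty. Approximability of sparse integer programs. *Algorithmica*, 61(1):75–93, 2011.

[14] P. Raghavan and C. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

[15] F. B. Shepherd and A. Vetta. The demand-matching problem. *Mathematics of Operations Research*, 32(3):563–578, 2007.
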